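# On the joint accuracy of Ritz and harmonic Ritz values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many residual bounds for the eigenvalues of a real symmetric matrix can be nearly attained at the same time. No gaps in the spectrum are assumed. Let $s_j$ be the distance from the $j$th of $k$ Ritz values to the spectrum, divided by its residual norm. If the residuals are parallel, as in the exact Lanczos method, then $\sum_j s_j^2\le\log_2(k+1)$, and we determine the supremum of this sum for every $k$. If the residuals of $k$ orthonormal vectors span a space of dimension $b$, then for any $c>0$ all but at most $4\sqrt{bk}/c$ of the approximate eigenvalues can be matched with distinct eigenvalues, each within $c$ times its own residual norm. This is sharp up to the constant. It follows from a bound for arbitrary radii, which has a counterpart for the vectors. The bounds in terms of residual norms carry over, as relative error bounds, to harmonic Ritz values for any shift that is neither an eigenvalue nor a Ritz value.

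**Key words.** Rayleigh–Ritz; harmonic Rayleigh–Ritz; Lanczos method; residual bounds; Lehmann intervals; triangular truncation

**AMS subject classification.** 65F15, 15A42, 47A55

## 1 Introduction

A subspace method for a large real symmetric matrix $A$ delivers many approximate eigenpairs at once. Each comes with a guarantee: the distance from the approximate eigenvalue to the spectrum is at most the norm of the residual.

When nothing is known about $A$ beyond its action on the subspace, the best inclusion intervals are those of Lehmann [9]. Their end points are a shift and a harmonic Ritz value [15, 1]. Sleijpen and van den Eshof [17, Section 6] showed that the shortest of them is the residual interval of the vector with the smallest residual. They also suggested computing such intervals at several positions to obtain a picture of the spectrum. This appears to leave no room for improvement.

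However, optimality refers here to one interval at a time, and different intervals may need different matrices to make them tight. In this paper we study what a *single* matrix can do. If the residuals span a space of low dimension, it can make only a few of the bounds nearly tight.

In Section 3 we treat Ritz pairs with parallel residuals, as produced by the Lanczos method in exact arithmetic. We show that the squared ratios of error to residual norm are weakly majorized by the sequence

$$1,\ \tfrac12,\ \tfrac12,\ \tfrac14,\ \tfrac14,\ \tfrac14,\ \tfrac14,\ \tfrac18,\ \dots$$

and that this sequence can be approached. For example, whatever the matrix, the starting vector and the number of steps, at most 16 Ritz values have a nonzero error of at least half their residual norm.

Section 4 deals with arbitrary orthonormal vectors $u_1,\dots,u_k$, arbitrary real numbers $\theta_j$ and arbitrary radii $\delta_j>0$. We prove that the $\theta_j$ can be matched with *distinct* eigenvalues at distance less than $\delta_j$, with at most

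$$4\,\big\|\big[(Au_1-\theta_1u_1)/\delta_1,\ \dots,\ (Au_k-\theta_ku_k)/\delta_k\big]\big\|_*$$

exceptions. Here $\|\cdot\|_*$ is the sum of the singular values. If the residuals span a space of dimension $b\ll k$, a typical error is therefore smaller than its residual bound by a factor of order $\sqrt{k/b}$, however much the residual norms vary. A similar statement holds for the vectors.

Harmonic Ritz values are the subject of Section 5. The notation and the earlier results are collected in Section 2.

Our bounds do not tell which approximations are the exceptional ones, and by Lehmann's result this is unavoidable in general. The bounds in terms of $b$ give little when $b$ is comparable to $k$.

## 2 Ritz pairs and inclusion intervals

Let $A$ be real symmetric of order $n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For $J\subset\mathbb R$, let $E(J)$ be the orthogonal projector onto the span of the eigenvectors with eigenvalue in $J$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

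Let $U=[u_1,\dots,u_k]$ have orthonormal columns that span $\mathcal V$, and let $\theta_1,\dots,\theta_k$ be real. We put

$$r_j\equiv Au_j-\theta_ju_j,\qquad R\equiv[r_1,\dots,r_k],\qquad b\equiv\operatorname{rank}R,$$

and we exclude the trivial case $b=0$. The $(\theta_j,u_j)$ are *Ritz pairs* if $U^TR=0$. In that case $b=\dim(\mathcal V+A\mathcal V)-k$. So $b=1$ for a Krylov space, and $b$ is at most the block size for a block Krylov space.

The error of $\theta_j$ and the efficiency of its residual bound are

$$e_j\equiv\min_i|\lambda_i-\theta_j|,\qquad s_j\equiv e_j/\|r_j\|,$$

with $s_j\equiv0$ if $r_j=0$. The residual bound says that $s_j\le1$. We write $s_{(1)}\ge\dots\ge s_{(k)}$ for the ordered efficiencies. To *match* some of the $\theta_j$ means to assign eigenvalues $\lambda_i$ with distinct indices $i$ to them.

### 2.1 One interval at a time

Put $\nu_\xi\equiv\min\{\|Au-\xi u\|: u\in\mathcal V,\ \|u\|=1\}$. Lehmann's theorem can be stated as follows; see [9], [16, Section 10.5] and [17, Theorem 4.1].

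**Proposition 2.1.** *The interval $[\xi-\delta,\xi+\delta]$ contains an eigenvalue of every symmetric matrix that gives the same $U^TAU$ and $U^TA^2U$ if and only if $\delta\ge\nu_\xi$.*

It can happen that no residual interval can be shortened noticeably.

**Example 2.1.** Consider Ritz pairs with $\theta_j=40j$ and $r_j=\beta_jq$, where $\|q\|=1$ and $0<\beta_j\le1$. Let $\theta_j$ be a Ritz value closest to $\xi$. For a unit vector $z$ we have

$$N\equiv\|(A-\xi I)Uz\|^2=\sum_l(\theta_l-\xi)^2z_l^2+\Big(\sum_l\beta_lz_l\Big)^2 .$$

Since $\sum_{l\ne j}(\theta_l-\xi)^{-2}\le\pi^2/1600$, Cauchy–Schwarz gives $\beta_j^2z_j^2\le(1+\pi^2/1600)N$. Also $\sum_{l\ne j}z_l^2\le N/400$. Hence $\nu_\xi\ge0.99\,\|r_j\|$.

### 2.2 Several intervals

Kahan's theorem matches all Ritz values with eigenvalues at distance at most $\|R\|_2$ [16, Section 11.5]. This ignores the individual residual norms, which usually differ by many orders of magnitude. The quadratic bounds in [11, 10] are often much smaller, and the recent bounds of Haas and Nakatsukasa [6] do use the individual norms. But these improvements require a gap between the Ritz values and the spectrum of the unknown part of $A$.

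Two classical results are closer to ours. Let $D\equiv\operatorname{diag}(\delta_1,\dots,\delta_k)$, and count the $\theta_j$ that remain unmatched when $\theta_j$ may only be matched within distance $\delta_j$.

- The argument of Hoffman and Wielandt [7] leaves at most $\|RD^{-1}\|_F^2$ of them. For $\delta_j=c\|r_j\|$ this equals $k/c^2$, which says nothing for $c\le1$.
- For Ritz pairs and *equal* radii $\delta$, Lidskii's theorem [2, Section III.4] leaves at most $2\|R\|_*/\delta$ of them. One can apply this separately to groups with comparable residual norms. The result then deteriorates with the number of groups, and eigenvalues may be used more than once.

Whether given data are compatible with several prescribed gaps is studied in the theory of moments [8, 4]. We know of no bounds of the type proved below in that literature.

## 3 Residuals of rank one

### 3.1 A majorization inequality

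**Theorem 3.1.** *For Ritz pairs with $b=1$,*

$$\sum_{j=1}^m s_{(j)}^2\ \le\ \sum_{j=1}^m2^{-\lfloor\log_2j\rfloor}\ \le\ \log_2(m+1)\qquad(m=1,\dots,k).\tag{1}$$

*Proof.* Let $\psi$ be the convex piecewise linear function on $[0,\infty)$ that interpolates $2^y$ at the integers. The middle expression in (1) equals $\psi^{-1}(m+1)$. The second inequality follows from $\psi(y)\ge2^y$.

We need that

$$\psi\Big(\sum_jy_j\Big)\le\prod_j(1+y_j)\qquad\text{for }y_j\in[0,1].\tag{2}$$

By induction it suffices to show $\psi(y+a)\le(1+a)\psi(y)$ for $a\in[0,1]$. Let $f$ be the fractional part of $y$. If $f+a\le1$, the claim reads $1+f+a\le(1+f)(1+a)$. Otherwise it reads $2(f+a)\le(1+f)(1+a)$. Both are true.

Now take any $m$ of the Ritz pairs and number them $1,\dots,m$. Pairs with $e_j=0$ do not contribute, so we may assume that all $e_j>0$. Write $r_j=\beta_jq$ with $\|q\|=1$ and $q\perp\mathcal V$. The numbers $\theta_1,\dots,\theta_m$ are distinct. Indeed, if $\theta_j=\theta_l$, then $\beta_lu_j-\beta_ju_l$ is an eigenvector with eigenvalue $\theta_j$.

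Let $\mu$ be the probability measure $\mu(J)\equiv q^TE(J)q$ on the spectrum, and put

$$g_j(t)\equiv\frac{e_j}{t-\theta_j}.$$

Then $|g_j|\le1$ on the spectrum, and $g_j(A)q=(e_j/\beta_j)u_j$. Hence

$$\int g_j\,d\mu=0,\qquad\int g_j^2\,d\mu=s_j^2.\tag{3}$$

For any signs $\epsilon_j=\pm1$, the product $\prod_j(1+\epsilon_jg_j)$ is a rational function with at most simple poles at the $\theta_j$, and with value 1 at infinity. So it equals 1 plus a linear combination of the $g_j$. By (3) its integral is 1. Moreover, it is nonnegative on the spectrum.

The $\theta_j$ divide the real line into $m+1$ intervals. On each of them, $\prod_j(1+|g_j|)$ coincides with one of these products. Therefore

$$\int\prod_j(1+|g_j|)\,d\mu\le m+1.$$

Using (3), Jensen's inequality and (2), we find

$$\psi\Big(\sum_js_j^2\Big)\le\int\psi\Big(\sum_jg_j^2\Big)d\mu\le\int\prod_j(1+g_j^2)\,d\mu\le m+1.\qquad\square$$

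The products in this proof are analogues of Riesz products. Estimating the measure of an interval by a nonnegative function with known integral is the classical idea behind the Chebyshev–Markov–Stieltjes inequalities [8].

Weak majorization is preserved by increasing convex functions [2, Section II.3]. This gives the second statement below, in which $k$ no longer appears.

**Corollary 3.1.** *For Ritz pairs with $b=1$,*

$$\sum_{j=1}^ks_j^2\le\log_2(k+1)\qquad\text{and}\qquad\sum_{j=1}^ks_j^4<2 .$$

### 3.2 Sharpness

The first inequality in (1) is best possible for all $m$ simultaneously.

**Theorem 3.2.** *For every $k$ there are symmetric matrices $A_\varepsilon$ of order $k+1$, each with a Krylov space of dimension $k$, for which*

$$\lim_{\varepsilon\to0}s_{(j)}^2=2^{-\lfloor\log_2j\rfloor}\qquad(j=1,\dots,k).$$

*Proof.* Take a binary tree with $k$ nodes in which every level, except possibly the last, is full. The depths of its nodes are the numbers $\lfloor\log_2j\rfloor$, $j=1,\dots,k$. Number the nodes from left to right, so that every node comes between its left and right subtree. Let $d(j)$ be the depth of node $j$, and put

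$$\delta_j\equiv\varepsilon^{d(j)},\qquad\lambda_1\equiv0,\qquad\theta_j\equiv\lambda_j+\delta_j,\qquad\lambda_{j+1}\equiv\theta_j+\delta_j .$$

Define $\beta_j>0$ by

$$\beta_j^2\equiv-\frac{\prod_{i=1}^{k+1}(\theta_j-\lambda_i)}{\prod_{l\ne j}(\theta_j-\theta_l)}=\delta_j^2\prod_{l\ne j}\Big(1+\frac{\delta_l}{|\theta_l-\theta_j|}\Big).\tag{4}$$

A partial fraction expansion shows that

$$A_\varepsilon\equiv\begin{bmatrix}\operatorname{diag}(\theta_j)&\beta\\ \beta^T&\sum_i\lambda_i-\sum_j\theta_j\end{bmatrix}$$

has the eigenvalues $\lambda_1,\dots,\lambda_{k+1}$. Let $\mathcal V$ be the span of the first $k$ coordinate vectors. Its Ritz values are the $\theta_j$, with $\|r_j\|=\beta_j$ and $e_j=\delta_j$.

The $\theta_j$ are distinct and the $\beta_j$ are nonzero. Hence tridiagonalization started from the last coordinate vector gives an unreduced matrix. Reversing the order of that basis shows that $\mathcal V$ is a Krylov space.

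It remains to find the limit of the product in (4). The distance $|\theta_l-\theta_j|$ equals $\delta_l+\delta_j$ plus twice the sum of the $\delta_i$ with $i$ between $l$ and $j$.

- If $l$ is an ancestor of $j$, then $j$ and all these $i$ are deeper than $l$. The factor with index $l$ tends to 2.
- Otherwise, the lowest common ancestor of $j$ and $l$ is $j$ or one of these $i$, and it is less deep than $l$. The factor tends to 1.

Hence $s_j^{-2}\to2^{d(j)}$. $\square$

### 3.3 Discussion

For $m=17$ the middle expression in (1) equals $33/8$, which is less than $17/4$. So at most 16 Ritz values have $s_j\ge\frac12$. In Example 2.1, any one of the $k$ residual intervals can be free of eigenvalues once it is halved. Yet no more than 16 of the halved intervals can be free of eigenvalues together, however large $k$ is.

The theorem also has a consequence for rounded computations. Suppose that the computed Lanczos coefficients are the exact ones for some symmetric matrix whose eigenvalues lie within $\eta$ of the spectrum of $A$. Greenbaum [5] proved results of this form. Then (1) holds with $e_j$ replaced by $\max(e_j-\eta,0)$, and with $\|r_j\|$ replaced by the usual residual estimate from the tridiagonal matrix.

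## 4 General residuals

The proof of Theorem 3.1 needs a single scalar measure, and it does not provide distinct eigenvalues. We now use a different argument. In this section the $(\theta_j,u_j)$ need not be Ritz pairs. We choose any radii $\delta_j>0$ and put

$$I_j\equiv(\theta_j-\delta_j,\theta_j+\delta_j),\qquad\gamma\equiv\|RD^{-1}\|_*,\qquad C\equiv\begin{cases}2&\text{if }b=1,\\4&\text{otherwise.}\end{cases}$$

The part of $u_j$ that belongs to eigenvalues outside $I_j$ is

$$y_j\equiv(I-E(I_j))u_j=f_j(A)\,\frac{r_j}{\delta_j},\qquad f_j(t)\equiv\begin{cases}\delta_j/(t-\theta_j)&\text{if }t\notin I_j,\\0&\text{if }t\in I_j.\end{cases}\tag{5}$$

We show that $Y\equiv[y_1,\dots,y_k]$ is close to a matrix of low rank. The reason is that the $f_j$ have total variation 4, whatever the size and position of $I_j$.

### 4.1 Two lemmas

The first lemma is a quantitative relative of Matsaev's weak type estimate for triangular truncation; see Gohberg and Krein [3]. Weak type estimates for perturbations of rank one were also obtained by Nazarov and Peller [13]. We give a direct proof.

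**Lemma 4.1.** *Let $Q\ne0$ be an $n\times b$ matrix and let $x>0$. There is a symmetric matrix $K$ with $0\le K\le I$ and $\operatorname{tr}(I-K)\le x$ such that*

$$\|K^{1/2}f_j(A)Qz\|^2\le\frac{C^2}{4x}\,\|Q\|_F^2\,\|z\|^2\qquad\text{for all }j\text{ and all }z\in\mathbb R^b.\tag{6}$$

*Proof.* We work in an orthonormal basis of eigenvectors, so that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

*The general case, $C=4$.* Put $\eta\equiv\|Q\|_F^2/(2x)$. Let $L$ be the lower triangular matrix with $L+L^T=QQ^T$, and define

$$N\equiv I+L/\eta,\qquad K\equiv\tfrac12(N^{-1}+N^{-T}).$$

For every vector $w$,

$$w^TNw=\|w\|^2+\|Q^Tw\|^2/(2\eta).\tag{7}$$

If $v=Nw$, then $v^TKv=v^Tw=w^TNw\ge\|w\|^2$. This implies $\|w\|\le\|v\|$ and $0\le K\le I$. Since $N$ is triangular,

$$\operatorname{tr}(I-K)=\sum_i\Big(1-\frac1{1+L_{ii}/\eta}\Big)\le\frac{\operatorname{tr}L}{\eta}=x.$$

Let $J$ be an interval, so that $E\equiv E(J)$ projects onto consecutive coordinates. Take $v\equiv EQz$ and $w\equiv N^{-1}v$. Because $N$ is lower triangular, the coordinates of $w$ that precede this block vanish. Hence $w'\equiv Ew$ satisfies $ENw'=v$. With $g\equiv Q^Tw'$ we obtain from (7)

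$$z^Tg=v^Tw'=w'^TNw'\ge\|g\|^2/(2\eta).$$

Thus $\|g\|\le2\eta\|z\|$. As $v^TKv=v^Tw=v^Tw'=z^Tg$, we conclude that

$$\|K^{1/2}E(J)Qz\|^2\le2\eta\|z\|^2\qquad\text{for every interval }J.$$

Finally,

$$f_j(A)=\int_0^1\Big(E\big([\theta_j+\delta_j,\ \theta_j+\delta_j/a]\big)-E\big([\theta_j-\delta_j/a,\ \theta_j-\delta_j]\big)\Big)\,da .$$

By the triangle inequality, the left-hand side of (6) is at most $8\eta\|z\|^2$. This is (6) with $C=4$.

*The case $b=1$, $C=2$.* Now $Q$ is a vector $q$, and we may take $z=1$. Divide $[0,\|q\|^2]$ into consecutive intervals $\Delta_i$ of length $q_i^2$. Let $\phi_i$ be the indicator function of $\Delta_i$ divided by $q_i$, with $\phi_i\equiv0$ if $q_i=0$. The map $\Phi v\equiv\sum_iv_i\phi_i$ is a contraction from $\mathbb R^n$ to $L^2(\mathbb R)$. It maps $f_j(A)q$ to a step function $F$ of the same norm, with value $f_j(\lambda_i)$ on $\Delta_i$ and value zero elsewhere.

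Put $h\equiv\|q\|^2/x$, and let $H$ be convolution with $\kappa(a)\equiv h^{-1}\max(1-|a|/h,0)$. The Fourier transform of $\kappa$ takes values in $[0,1]$. Hence $K\equiv I-\Phi^*H\Phi$ satisfies $0\le K\le I$, and

$$\operatorname{tr}(I-K)=\sum_i\langle\phi_i,H\phi_i\rangle\le\sum_i\|\phi_i\|_{L^1}^2/h=x.$$

The positive and negative parts $F_\pm$ of $F$ take values in $[0,1]$ and have total variation at most 2. So $\|F_\pm(\cdot+a)-F_\pm\|^2\le2a$ for $a>0$. The support of $F_-$ lies to the left of the support of $F_+$, so that

$$\|F(\cdot+a)-F\|^2\le2a+2a+2\langle F_+(\cdot+a),F_-\rangle\le6a .$$

It follows that

$$\|K^{1/2}f_j(A)q\|^2=\tfrac12\int\kappa(a)\,\|F(\cdot+a)-F\|^2\,da\le3\int|a|\,\kappa(a)\,da=h.$$

This is (6) with $C=2$. $\square$

Let $\tau_1\ge\dots\ge\tau_k$ be the singular values of $Y$, and put $\tau(t)\equiv\tau_{\lceil t\rceil}$ for $0<t\le k$.

**Lemma 4.2.** *For $0<x\le k$,*

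$$T(x)\equiv\int_x^k\tau(t)^2\,dt\le\frac{(C\gamma)^2}{4x}.$$

*Proof.* The singular value decomposition gives $RD^{-1}=QZ$, where $Q$ has $b$ columns and $\|Q\|_F^2=\|Z\|_F^2=\gamma$. By (5), $y_j=f_j(A)Qz_j$, with $z_j$ the $j$th column of $Z$. Summing (6) over $j$ gives $\operatorname{tr}(Y^TKY)\le(C\gamma)^2/(4x)$.

Let $w_i$ be the left singular vectors of $Y$, and put $\kappa_i\equiv w_i^TKw_i$. Then $0\le\kappa_i\le1$ and $\sum_i(1-\kappa_i)\le x$. Therefore $\operatorname{tr}(Y^TKY)=\sum_i\kappa_i\tau_i^2\ge T(x)$. $\square$

### 4.2 Eigenvalues and eigenvectors

**Theorem 4.1.** *For any orthonormal $u_j$, real $\theta_j$ and radii $\delta_j>0$, all but at most $C\,\|RD^{-1}\|_*$ of the $\theta_j$ can be matched, each with an eigenvalue in its own interval $I_j$.*

*Proof.* Let $S\subset\{1,\dots,k\}$ and $\Omega\equiv\bigcup_{j\in S}I_j$. Suppose that $\Omega$ contains $|S|-h$ eigenvalues, counted with multiplicity, where $h>0$. The vectors $z$ that are supported on $S$ and satisfy $E(\Omega)Uz=0$ form a space of dimension at least $h$. For these vectors,

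$$(I-E(\Omega))Yz=(I-E(\Omega))Uz=Uz,$$

so $\|Yz\|\ge\|z\|$. Hence $\tau_h\ge1$. Lemma 4.2 with $x=h/2$ gives $h/2\le(C\gamma)^2/(2h)$, that is, $h\le C\gamma$.

Thus, for every $S$, the intervals with index in $S$ together contain at least $|S|-\lfloor C\gamma\rfloor$ eigenvalues. By the deficiency form of Hall's marriage theorem [14], there is a matching that omits at most $\lfloor C\gamma\rfloor$ indices. $\square$

The norm $\|y_j\|$ is the sine of the angle between $u_j$ and the invariant subspace that belongs to $I_j$. The next theorem bounds these sines.

**Theorem 4.2.** *If $C\gamma\le\alpha\le k$, then*

$$\sum_{j=1}^k\|(I-E(I_j))u_j\|^2\le\alpha\Big(\frac32+\ln\frac k\alpha\Big).$$

*Proof.* Call the left-hand side $\Lambda$, and put $\ell\equiv\ln(k/\alpha)$. Since $u_j^Ty_j=\|y_j\|^2$,

$$\Lambda=\operatorname{tr}(U^TY)\le\|Y\|_*=\int_0^k\tau(t)\,dt .$$

We also have $\Lambda=\int_0^k\tau^2$. Therefore $\int_0^\alpha\tau\le\sqrt{\alpha\Lambda}\le(\alpha+\Lambda)/2$.

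Integration by parts and Lemma 4.2 give

$$\int_\alpha^kt\,\tau(t)^2\,dt=\alpha T(\alpha)+\int_\alpha^kT(t)\,dt\le\frac{\alpha^2}4(1+\ell).$$

By Cauchy–Schwarz, $\int_\alpha^k\tau\le\frac\alpha2\sqrt{\ell(1+\ell)}\le\frac\alpha2(\ell+\frac12)$. Add the two estimates and solve for $\Lambda$. $\square$

### 4.3 Radii proportional to the residual norms

**Corollary 4.1.** *Let $c>0$.*

*(a) All but at most $C\sqrt{bk}/c$ of the $\theta_j$ can be matched, each with an eigenvalue at distance at most $c\|r_j\|$.*

*(b) We have*

$$s_{(m)}\le C\sqrt{b/m}\quad(m=1,\dots,k),\qquad\sum_{j=1}^ks_j^2\le16\,b\ln(1+k/b).$$

*(c) Let $\mathcal X_j$ be the span of the eigenvectors with eigenvalue at distance at most $c\|r_j\|$ from $\theta_j$. If $\omega\equiv(C/c)\sqrt{b/k}\le1$, then*

$$\frac1k\sum_{j=1}^k\operatorname{dist}(u_j,\mathcal X_j)^2\le\omega\Big(\frac32+\ln\frac1\omega\Big).$$

*Proof.* Take $\delta_j=c\|r_j\|$. If $r_j=0$, take instead any $\delta_j$ so small that $I_j$ contains no eigenvalue different from $\theta_j$. Then

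$$\gamma\le\sqrt b\,\|RD^{-1}\|_F\le\sqrt{bk}/c.$$

So (a) follows from Theorem 4.1, and (c) follows from Theorem 4.2 with $\alpha=\omega k$.

For (b), apply (a) to the $m$ pairs with the largest efficiencies, with any $c<s_{(m)}$. None of them can be matched, so $m\le C\sqrt{bm}/c$. This gives the first bound. It follows that

$$\sum_js_j^2\le\int_0^k\min(1,16b/t)\,dt.$$

The integral equals $k$ if $k\le16b$, and $16b\,(1+\ln(k/16b))$ otherwise. In both cases it is at most $16b\ln(1+k/b)$. $\square$

The following example shows that these orders of magnitude are the right ones, even for Ritz pairs.

**Example 4.1.** Let $b$, $p$ and $h$ be positive integers, and let $c<\sqrt{h/p}$. By Theorem 3.2 there is a matrix $A_\varepsilon$ of order $p+1$ for which all $s_j>c/\sqrt h$. Replace each diagonal entry $\theta_j$ by $h$ copies, each with border entry $\beta_j/\sqrt h$. The new matrix has the eigenvalues of $A_\varepsilon$, and in addition each $\theta_j$ with multiplicity $h-1$.

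No eigenvalue of $A_\varepsilon$ lies within $c\beta_j/\sqrt h$ of $\theta_j$. So at least $p$ of the $ph$ Ritz values remain unmatched. The direct sum of $b$ copies of this matrix has $k=bph$ Ritz values and a residual of rank $b$. At least $bp$ of its Ritz values remain unmatched.

As $c\to\sqrt{h/p}$, the quantity $\sqrt{bk}/c$ tends to $bp$. Thus (a) is attained up to the factor $C$. For $h=1$ and $\varepsilon\to0$, the same matrices give in the limit

$$s_{(k)}\ge\sqrt{b/k},\qquad\sum_js_j^2\ge b\lfloor\log_2(1+k/b)\rfloor.$$

So both bounds in (b) are sharp up to a constant as well.

### 4.4 Discussion

The constant in Theorem 4.1 cannot be smaller than $\sqrt3$. Take $k=2^d-1$ in Theorem 3.2, with $\delta_j=e_j$. Nothing can be matched, while

$$\gamma^2=\sum_js_j^{-2}\to\sum_{i<d}4^i=k(k+2)/3 .$$

For $b=1$ the best constant therefore lies between $\sqrt3$ and 2.

Theorem 4.1 counts exceptions, whereas Lidskii's theorem bounds a sum of errors. The corresponding bound for the weighted sum is false. For the matrices of Theorem 3.2 and $\delta_j=\|r_j\|/s_j$, we have

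$$\sum_je_j/\delta_j=\sum_js_j^2,\qquad\|RD^{-1}\|_*=\Big(\sum_js_j^2\Big)^{1/2}.$$

The ratio of these quantities can be as large as about $\sqrt{\log_2k}$.

Since no Galerkin condition was used, the results of this section are also perturbation theorems. Let $B$ be symmetric of order $n$, with orthonormal eigenpairs $(\theta_j,u_j)$, and let $A-B$ have rank $b$. Then all but at most $4\sqrt{bn}/c$ eigenvalues $\theta_j$ of $B$ can be matched with eigenvalues of $A$ at distance at most $c\|(A-B)u_j\|$.

We do not know whether the logarithm in Theorem 4.2 is needed. Nor do we know whether $\sum_js_j^2\le b\log_2(1+k/b)$ holds for Ritz pairs when $b>1$.

## 5 Harmonic Ritz values

Let $\sigma$ be neither an eigenvalue of $A$ nor a Ritz value with respect to $\mathcal V$. The harmonic Ritz pairs $(\tilde\theta_j,\tilde u_j)$ for this shift satisfy

$$A\tilde u_j-\tilde\theta_j\tilde u_j\perp(A-\sigma I)\mathcal V,\qquad\tilde u_j\in\mathcal V,\quad\|\tilde u_j\|=1 .$$

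There are $k$ such pairs, the $\tilde\theta_j$ are finite, and the vectors $(A-\sigma I)\tilde u_j$ can be taken mutually orthogonal [17, Lemma 3.1]. Let $\rho_j\equiv\tilde u_j^TA\tilde u_j$ and $\tilde r_j\equiv A\tilde u_j-\rho_j\tilde u_j$. By a result of Morgan and Zeng [12], see also [17, Section 3.3],

$$\|(A-\sigma I)\tilde u_j\|^2=(\rho_j-\sigma)(\tilde\theta_j-\sigma),\qquad\|\tilde r_j\|^2=(\rho_j-\sigma)(\tilde\theta_j-\rho_j).\tag{8}$$

We measure residuals and errors relative to the distance from the shift:

$$t_j\equiv\frac{\|\tilde r_j\|}{|\rho_j-\sigma|},\qquad\tilde s_j\equiv\frac1{t_j}\min_i\frac{|\lambda_i-\tilde\theta_j|}{|\lambda_i-\sigma|},$$

with $\tilde s_j\equiv0$ if $t_j=0$.

**Theorem 5.1.** *Let $\sigma$ be as above, and let $b\equiv\dim(\mathcal V+A\mathcal V)-k\ge1$. For every $c>0$, all but at most $C\sqrt{bk}/c$ of the $\tilde\theta_j$ can be matched, each with an eigenvalue $\lambda$ that satisfies*

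$$|\lambda-\tilde\theta_j|\le c\,t_j\,|\lambda-\sigma|.\tag{9}$$

*The $\tilde s_j$ satisfy the bounds of Corollary 4.1(b). If $b=1$, they also satisfy (1).*

*Proof.* Put $B\equiv(A-\sigma I)^{-1}$ and $\mathcal W\equiv(A-\sigma I)\mathcal V$. Let $w_j$ be the normalized vector $(A-\sigma I)\tilde u_j$. The vector $Bw_j-(\tilde\theta_j-\sigma)^{-1}w_j$ is a multiple of $A\tilde u_j-\tilde\theta_j\tilde u_j$. So the $w_j$ are orthonormal Ritz vectors of $B$ with respect to $\mathcal W$, with Ritz values $(\tilde\theta_j-\sigma)^{-1}$.

Since $\mathcal W+B\mathcal W=\mathcal V+A\mathcal V$, their residuals span a space of dimension $b$. By (8), the squared norm of the $j$th residual is

$$\frac1{(\rho_j-\sigma)(\tilde\theta_j-\sigma)}-\frac1{(\tilde\theta_j-\sigma)^2}=\frac{t_j^2}{(\tilde\theta_j-\sigma)^2}.$$

Furthermore,

$$\Big|\frac1{\lambda-\sigma}-\frac1{\tilde\theta_j-\sigma}\Big|=\frac{|\lambda-\tilde\theta_j|}{|\lambda-\sigma|\,|\tilde\theta_j-\sigma|}.$$

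Hence the $\tilde s_j$ are the efficiencies of these Ritz pairs of $B$. Now apply Corollary 4.1 and Theorem 3.1. $\square$

The substitution in this proof can be reversed after a translation of the spectrum. The examples of Sections 3 and 4 therefore show that Theorem 5.1 is sharp in the same sense.

The theorem also gives information about the $\rho_j$. By (8) we have $|\tilde\theta_j-\rho_j|=t_j\|\tilde r_j\|$ and $|\tilde\theta_j-\sigma|=(1+t_j^2)|\rho_j-\sigma|$. If $ct_j<1$, then (9) implies

$$|\lambda-\rho_j|\le\Big(t_j+\frac{c\,(1+t_j^2)}{1-ct_j}\Big)\|\tilde r_j\| .$$

For small $c$ and $t_j$, this is a small fraction of the residual bound $\|\tilde r_j\|$ on which the a posteriori estimates in [17, Section 6] are based.
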